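# AN EXACTLY MINIMAX NONNEGATIVE ESTIMATOR FOR d-DIMENSIONAL ORDINAL CONTINGENCY TABLES

Claude

*Autonomous unpublished manuscript*

The minimax mean summed squared error (MSSE) is determined, including its constant, for ordinal contingency tables whose differences of given orders are bounded in mean square. The dimension $d$, the orders and the bounds are fixed but arbitrary. The result holds as the sample size $N$ grows, uniformly in the numbers of categories, and it needs neither boundary conditions nor a lower bound on the cell probabilities. The minimax risk is attained by one data-driven estimator, which is nonnegative, sums to one and uses no knowledge of the smoothness. If a table with $K$ cells comes from a fixed density with square integrable fourth derivatives, this estimator has MSSE $o(K^{-1}N^{-8/(d+8)})$. Dong and Simonoff obtained $O_p(K^{-1}N^{-8/(d+8)})$ for the summed squared error of their geometric combination estimator under stronger assumptions. For sparse tables with equal sides, and densities with bounded fourth derivatives that vanish smoothly at the boundary, we also give a necessary and sufficient condition, in every dimension, for their estimator to attain that rate in mean with their order of bandwidth.

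*AMS subject classifications.* Primary 62H17; secondary 62G07, 62C20.

*Key words and phrases.* Boundary effects, contingency table, cross-validation, large sparse tables, Pinsker constant.

## 1. Introduction.

Suppose that $N$ observations are classified into a $k_1\times\cdots\times k_d$ table with ordered categories and $K=k_1\cdots k_d$ cells. The accuracy of an estimator of the cell probabilities is usually measured by its summed squared error (SSE), or by the mean of that error (MSSE). The cell proportions have MSSE of order $N^{-1}$. Smoothing does better when $K$ is large and neighboring cells have similar probabilities. Hall and Titterington (1987) found the optimal rate for one-dimensional tables, and Burman (1987) studied nonnegative kernel estimators in several dimensions.

Dong and Simonoff (1995) (hereafter DS) adapted the geometric combination of Terrell and Scott (1980) to tables. Their main theorem gives $\mathrm{SSE}=O_p(K^{-1}N^{-8/(d+8)})$. It assumes an underlying density with bounded fourth partial derivatives, cell probabilities of order $K^{-1}$, comparable $k_j$ and a bandwidth of the correct order. Their second theorem concerns MSSE, and it requires boundary conditions and $d\le4$.

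Later work has concerned rates. Aerts, Augustyns and Janssen (1997) showed that local polynomial smoothers attain the optimal MSSE rate in $d$ dimensions without boundary conditions. Such an estimator can be made nonnegative at no cost by projection [Gajek (1986); Glad, Hjort and Ushakov (2003)]. Efromovich (2011) gave adaptive estimators for mixed continuous and categorical data with fixed numbers of categories. Norets and Pelenis (2018) let the $k_j$ grow at different speeds and allowed different smoothness in each direction. They obtained lower bounds in total variation and matched them adaptively up to a logarithmic factor.

In this paper we find the minimax MSSE itself, up to a factor $1+o(1)$, over classes defined by mean squared differences of the table. For fixed dimension and smoothness parameters, one formula covers every choice of $k_1,\dots,k_d$: small tables, sparse tables, the transition between them and tables that are sparse in only some directions. One nonnegative estimator attains it for all of these classes. We know of no earlier exact constant for smoothing tables with growing numbers of categories.

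The form of the answer is that of Pinsker (1980). Exact constants for continuous densities are due to Efromovich and Pinsker (1982); see Efromovich (2000) and Rigollet (2006) for adaptive versions. Shrinkage in the eigenbasis of a roughness penalty was used for regression by Speckman (1985) and Nussbaum (1985), and for Gaussian ordinal layouts by Beran (2004). We borrow that device. In a table, however, the variance of a count depends on the unknown probability. Without boundary conditions, this probability may be largest exactly where a smoother is most variable, and $K\max_I p(I)$ need not be bounded over our classes. The additional work lies in controlling these effects uniformly in the shape of the table.

Section 2 describes the estimator and states its risk. Section 3 treats the boundary. Section 4 returns to the geometric combination estimator, removes the restriction $d\le4$, and identifies the densities for which that estimator fails. Section 5 discusses implementation. All proofs are in the Appendix.

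## 2. The estimator.

### 2.1. *Smoothness for discrete data.*

Index the cells by $I=(i_1,\dots,i_d)$, $1\le i_j\le k_j$. Let $X_1,\dots,X_N$ be independent with mass function $p$, and let $\bar p$ be the array of cell proportions. It is convenient to work with $q=Kp$ and $\bar q=K\bar p$, and to put

$$\langle x,y\rangle=K^{-1}\sum_I x(I)y(I),\qquad \|x\|^2=\langle x,x\rangle .$$

Then $K\,\mathrm{SSE}(\check p)=\|K\check p-q\|^2$ for any estimator $\check p$.

Let $\Delta_j$ be the forward difference in direction $j$. For an integer $s\ge1$, define the symmetric $K\times K$ matrix $A_{j,s}$ by

$$\langle x,A_{j,s}x\rangle=K^{-1}\sum_{I:\ i_j\le k_j-s}\{k_j^{s}\Delta_j^{s}x(I)\}^2 .$$

Only differences lying inside the table appear, and $A_{j,s}=0$ if $k_j\le s$. Given positive integers $r=(r_1,\dots,r_d)$ and positive numbers $\gamma_1,\dots,\gamma_d$, let

$$\mathcal P=\Big\{p:\ p\ge0,\ \sum_Ip(I)=1,\ \sum_{j=1}^d\gamma_j\langle q,A_{j,r_j}q\rangle\le1\Big\}.\tag{1}$$

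In the model of DS, $[0,1]^d$ is divided into $K$ congruent cells and $p(I)$ is the integral of a density over cell $I$. If $x(I)$ is the average over cell $I$ of a function $f$ with $f,\partial_j^sf\in L_2$, then

$$\|x\|^2\le\int f^2,\qquad \langle x,A_{j,s}x\rangle\le\int(\partial_j^sf)^2.\tag{2}$$

Hence $\mathcal P$ contains the class $\mathcal P_0$ of tables generated by square integrable densities with $\sum_j\gamma_j\int(\partial_j^{r_j}f)^2\le1$.

### 2.2. *The estimator and its risk.*

For orders $s=(s_1,\dots,s_d)$ and weights $\lambda\in(0,1]^d$, define the smoother

$$S(s,\lambda)=(\mathrm{Id}-Q^{1/2})_+,\qquad Q=\sum_j\lambda_jA_{j,s_j}.\tag{3}$$

Functions of a symmetric matrix act on its eigenvalues. Section 2.3 gives a rule for selecting one such smoother $\hat S$ from the data. If $K>\exp(\sqrt{\log N})$, the estimator is

$$\hat p(I)=\{(\hat S\bar p)(I)-\xi\}_+,$$

where $\xi$ makes the entries sum to one. This is the Euclidean projection of $\hat S\bar p$ onto the probability simplex. If $K\le\exp(\sqrt{\log N})$, we take $\hat p=\bar p$.

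To describe the risk, let $\mathcal U$ be the set of integer vectors $u$ with $-k_j/2<u_j\le k_j/2$ for all $j$. Put

$$a_u=\sum_j\gamma_j\,|2k_j\sin(\pi u_j/k_j)|^{2r_j},$$

$$\rho=\min_{t>0}\Big\{t+\frac1N\sum_{u\in\mathcal U,\ u\ne0}\big(1-\sqrt{ta_u}\big)_+^2\Big\}.\tag{4}$$

Also write $\sigma=\sum_j1/(2r_j)$ and $\alpha=1/(1+\sigma)$.

**THEOREM 1.** *Fix $d$, $r$ and $\gamma$. As $N\to\infty$, uniformly over all $k_1,\dots,k_d$ with $K\ge2$,*

$$\inf_{\check p}\sup_{p\in\mathcal P}\mathrm{MSSE}(\check p)\ \sim\ \sup_{p\in\mathcal P}\mathrm{MSSE}(\hat p)\ \sim\ \frac{\rho}{K},$$

*where the infimum is over all estimators. Moreover,*

$$\rho\asymp\min_{\mathcal D\subset\{1,\dots,d\}}\Big(N^{-1}\prod_{j\in\mathcal D}k_j\Big)^{1/(1+\sigma_{\mathcal D})},\qquad\sigma_{\mathcal D}=\sum_{j\notin\mathcal D}\frac1{2r_j}.\tag{5}$$

The estimator does not involve $r$ or $\gamma$, so it is asymptotically minimax for all the classes (1) at once. The minimizing set $\mathcal D$ lists the directions in which smoothing does not improve the rate. The order (5) is the square of the rate that Norets and Pelenis (2018) found for total variation.

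For small tables, $\rho\sim(K-1)/N$. For tables that are sparse in every direction, $\rho$ has a closed form, and the theorem holds in the density model as well.

**COROLLARY 2.** *Fix $d$, $r$ and $\gamma$, and suppose that $k_jN^{-\alpha/(2r_j)}\to\infty$ for every $j$. Then Theorem 1 also holds with $\mathcal P_0$ in place of $\mathcal P$, and*

$$\rho\sim\frac{1+\sigma}{\sigma}\Big\{\frac{\omega\sigma}{(1+\sigma)(1+2\sigma)N}\Big\}^{\alpha},\qquad\omega=\frac1{\Gamma(1+\sigma)}\prod_j\frac{\Gamma(1+1/(2r_j))}{\pi\gamma_j^{1/(2r_j)}}.\tag{6}$$

For $d=1$ this is Pinsker's constant. In the transitional case $k_jN^{-\alpha/(2r_j)}\to c_j\in(0,\infty)$, the sum in (4) is again a Riemann sum, and

$$N^\alpha\rho\to\min_{z>0}\Big\{z+c_1\cdots c_d\int_{[0,1]^d}\Big(1-\Big[z\sum_j\gamma_j|2c_j\sin\pi x_j|^{2r_j}\Big]^{1/2}\Big)_+^2dx\Big\}.$$

Taking all $r_j=4$ gives the direct comparison with the main theorem of DS.

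**COROLLARY 3.** *Fix $d\ge1$. Let the table be generated by a density $f$ such that $f,\partial_1^4f,\dots,\partial_d^4f\in L_2([0,1]^d)$.*

(a) *For fixed $L>0$, the supremum of $\mathrm{MSSE}(\hat p)$ over such densities with $\sum_j\int(\partial_j^4f)^2\le L^2$ is $O(K^{-1}N^{-8/(d+8)})$, uniformly in $k_1,\dots,k_d$. If $N^{-1/(d+8)}\min_jk_j\to\infty$, this supremum is asymptotic to*

$$\frac{d+8}{d}\Big\{\frac{4d\,\Gamma(9/8)^d}{(d+4)(d+8)\pi^d\,\Gamma(1+d/8)}\Big\}^{8/(d+8)}L^{2d/(d+8)}K^{-1}N^{-8/(d+8)},$$

*and no estimator has a smaller constant.*

(b) *For each fixed $f$, $\mathrm{MSSE}(\hat p)=o(K^{-1}N^{-8/(d+8)})$, uniformly in $k_1,\dots,k_d$.*

Both parts apply to densities with bounded fourth partial derivatives, whether or not they have zeros. The exact constant in (a) belongs to the mean square class; we do not determine the constant for the smaller class with uniformly bounded derivatives. Part (b) is an instance of the pointwise superefficiency discussed by Brown, Low and Zhao (1997).

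### 2.3. *Choosing the smoother.*

Let $\delta_I$ be the array equal to $K$ in cell $I$ and to zero elsewhere. Then $\langle x,\delta_I\rangle=x(I)$ and $\bar q=N^{-1}\sum_n\delta_{X_n}$. For a symmetric matrix $S$, put

$$H_S(I)=\|S\delta_I\|^2=K\,(S^2)(I,I),\qquad\Lambda_S=\max_IH_S(I).$$

Jensen's inequality, the Cauchy–Schwarz inequality and independence give, in turn,

$$\|Sq\|^2\le\Lambda_S,\qquad\|Sx\|_\infty\le\Lambda_S^{1/2}\|x\|,\qquad E\|S\bar q-q\|^2\le\|Sq-q\|^2+\frac{\langle q,H_S\rangle}{N}.\tag{7}$$

We use least squares cross-validation with a small penalty:

$$\mathrm{CV}(S)=\|S\bar q\|^2-\frac{2K}{N(N-1)}\sum_{n\ne n'}S(X_n,X_{n'})+\frac{\varepsilon\Lambda_S}{N}.\tag{8}$$

Let $\ell=\lceil\log N\rceil$ and $\varepsilon=1/\ell$. The smoother $\hat S$ minimizes (8) over the matrices (3) with

$$s_j\in\{1,\dots,\ell\},\qquad\lambda_j\in\{e^{-i/\ell}:\ i=0,1,\dots,2\ell^2\}.$$

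There are at most $(3\ell^3)^d$ candidates. The next result holds for every table and needs no smoothness.

**THEOREM 4.** *Let $N\ge2$ and $0<\varepsilon\le1$. Let $\hat S$ minimize (8) over a fixed family of $M$ symmetric matrices that have eigenvalues in $[0,1]$ and preserve constant arrays. Then, for every $p$ and every $T$ in the family,*

$$E\|\hat S\bar q-q\|^2\le(1+\varepsilon)E\|T\bar q-q\|^2+\frac{2\varepsilon\Lambda_T}{N}+\frac{CM\|q\|^3}{\varepsilon^3N},$$

*where $C$ is an absolute constant.*

Lerasle, Magalhães and Reynaud-Bouret (2016) prove oracle inequalities of this kind for bounded densities, with a much better dependence on $M$. We use the same decomposition of the criterion. What is needed here is that the remainder involve $\|q\|$, which is bounded on $\mathcal P$, and not $\|q\|_\infty$.

## 3. Behavior at the boundary.

The smoothers (3) need no boundary kernels to control their bias. Since $(\mathrm{Id}-S)^2=\min(1,Q)\preceq Q$,

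$$\|Sq-q\|^2\le\langle q,Qq\rangle.\tag{9}$$

The price is that $H_S$ is not constant, so the variance term in (7) depends on where the probability lies.

If the table were wrapped onto a torus, $H_S$ would be replaced by the constant

$$H^\circ=\sum_{u\in\mathcal U}\Big(1-\Big[\sum_j\lambda_j|2k_j\sin(\pi u_j/k_j)|^{2s_j}\Big]^{1/2}\Big)_+^2 .$$

The following lemma shows that $H_S$ is close to $H^\circ$ in mean square, even when some $k_j$ are small.

**LEMMA 5.** *Fix $d$ and $s$. Let $S=S(s,\lambda)$, $\mu_j=\min(k_j,\lambda_j^{-1/(2s_j)})$ and $\mu=\mu_1\cdots\mu_d$. Then $\Lambda_S\le C\mu$ and $H^\circ\le C\mu$, where $C$ depends only on $d$ and $s$. Moreover,*

$$\|H_S-H^\circ\|=o(\mu)\qquad\text{as }\max_j\lambda_j\to0,$$

*uniformly in $k_1,\dots,k_d$.*

## 4. Comparison with the geometric combination estimator.

It is natural to ask whether the estimator of DS could itself serve in Corollary 3. Take $k_1=\cdots=k_d=k$. Let $W$ be a continuous even function that is nonincreasing on $[0,\infty)$, positive at zero and zero outside $[-1,1]$. The Epanechnikov kernel is an example. For $U\in\mathbb Z^d$, let $W_h(U)=c_h\prod_jW(u_j/h)$, where $c_h$ makes the weights sum to one. Put

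$$\tilde p(I\mid h)=\sum_JW_h(I-J)\bar p(J),\qquad V(h)=\sum_UW_h(U)u_1^2 .$$

The simplified geometric combination estimator of DS is

$$p^*(I\mid h)=\tilde p(I\mid h)^{1+\nu}\,\tilde p(I\mid2h)^{-\nu},\qquad\nu=\frac{V(h)}{V(2h)-V(h)},$$

with the value zero when $\tilde p(I\mid 2h)=0$. With $\nabla^2$ denoting the Laplacian, define

$$\mathcal J(f)=\int_{\{f>0\}}\frac{(\nabla^2f)^4}{f^2}.$$

**THEOREM 6.** *Fix $d\ge1$ and a density $f$ on $[0,1]^d$ whose extension by zero has bounded weak fourth partial derivatives on $\mathbb R^d$. Suppose that $h\asymp kN^{-1/(d+8)}$ and $h\to\infty$.*

(a) *If $\mathcal J(f)<\infty$, then $\mathrm{MSSE}(p^*)=O(K^{-1}N^{-8/(d+8)})$.*

(b) *If $\mathcal J(f)=\infty$, then $KN^{8/(d+8)}\,\mathrm{SSE}(p^*)\to\infty$ in probability.*

The boundary assumption is that of Theorem 2 of DS, with the first derivatives also required to vanish. The density proportional to $\prod_jx_j^4(1-x_j)^4$ satisfies (a) in every dimension. The density proportional to

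$$(x_1-1/2)^2\prod_jx_j^4(1-x_j)^4$$

satisfies (b) in every dimension, whereas Corollary 3(b) applies to both.

The second example also bears on the hypothesis in Theorem 2 of DS that $p(I)$ is of order $K^{-1}$. This cannot be a uniform two-sided bound when $f$ vanishes on the boundary. If it is read as an upper bound, a further condition such as $\mathcal J(f)<\infty$ is needed.

## 5. Implementation of the estimator.

The eigenvectors of $Q$ in (3) are tensor products of eigenvectors of $k_j\times k_j$ matrices, and they do not depend on $\lambda$. Once these are stored, each of $S\bar p$, $H_S$ and the diagonal of $S$ can be computed one direction at a time in $O(K\sum_jk_j)$ operations. The double sum in (8) equals

$$N^2\sum_I\bar p(I)(S\bar p)(I)-N\sum_I\bar p(I)S(I,I),$$

and $\xi$ is found by one sort. The grid, the penalty and the threshold on $K$ were chosen to make the proofs simple. We have not studied their finite sample performance.

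## APPENDIX

Except in the proof of Theorem 4, constants $c,C>0$ may depend on the fixed quantities in the statement being proved. They never depend on $N$ or on the $k_j$. Let $A^\circ_{j,s}$ be defined like $A_{j,s}$, but with all cyclic differences included. Then $A_{j,s}\preceq A^\circ_{j,s}$. The matrix $A^\circ_{j,s}$ is circulant, with eigenvalues $|2k_j\sin(\pi u_j/k_j)|^{2s}$.

**PROOF OF THEOREM 1.** We use Theorem 4 and Lemma 5, which are proved independently below.

*Step 1: the size of $\rho$.* The expression minimized in (4) is differentiable and strictly convex in $\sqrt t$. Let $\tau>0$ be its minimizer, and put $w_u=(1-\sqrt{\tau a_u})_+$. Sums over $u$ in this proof exclude $u=0$. Setting the derivative to zero gives

$$\sqrt\tau=\frac1N\sum w_u\sqrt{a_u},\qquad\rho=\tau+\frac1N\sum w_u^2=\frac1N\sum w_u.\tag{10}$$

For $0<t\le1$, let $m(t)=\prod_j\min(k_j,t^{-1/(2r_j)})$. On $\mathcal U$,

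$$4|u_j|\le|2k_j\sin(\pi u_j/k_j)|\le2\pi|u_j| .$$

Hence, for each fixed $c>0$, the number of $u\in\mathcal U$ with $ta_u\le c$ is of exact order $m(t)$. Thus $\rho\le t+Cm(t)/N$, and the choice $t=N^{-\alpha}$ gives $\tau\le\rho\le CN^{-\alpha}$.

Write $m=m(\tau)$. Since $K\ge2$, for large $N$ some nonzero $u$ has $\tau a_u\le1/4$. The number of such $u$ is therefore of exact order $m$, and each has $w_u\ge1/2$ and $a_u\ge c$. From (10) and the definition of $m$,

$$N\rho\asymp m,\qquad c\,(m/N)^2\le\tau\le CN^{-\alpha},\qquad m\ge c\min(K,N^{c}).\tag{11}$$

In particular, $\rho\asymp\inf_{0<t\le1}\{t+m(t)/N\}$. Since $m(t)=\min_{\mathcal D}t^{-\sigma_{\mathcal D}}\prod_{j\in\mathcal D}k_j$, minimizing over $t$ for each $\mathcal D$ gives (5).

*Step 2: the upper bound.* Suppose first that $K\le\exp(\sqrt{\log N})$. Then $\tau\max_ua_u\to0$, so $\rho\sim(K-1)/N$ by (10). Also,

$$K\,\mathrm{MSSE}(\bar p)=\frac KN\Big(1-\sum_Ip(I)^2\Big)\le\frac{K-1}N .$$

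Now let $K>\exp(\sqrt{\log N})$. By (11), $m$ grows faster than every power of $\ell$.

The norm $\|q\|$ is bounded on $\mathcal P$. Indeed, let $S_0=S(r,\lambda^0)$ with $\lambda_j^0=\min(1,\gamma_j)$. Then (7), (9) and Lemma 5 give

$$\|q\|\le\|q-S_0q\|+\|S_0q\|\le1+\Lambda_{S_0}^{1/2}\le C.$$

By (11), $N^{-2}\le\tau\gamma_j\le1$ for large $N$. There is thus a candidate $T=S(r,\lambda)$ with $e^{-1/\ell}\tau\gamma_j\le\lambda_j\le\tau\gamma_j$ for all $j$. For this candidate $\mu\asymp m$, and $\|Tq-q\|^2\le\tau$ by (9). Only $O(m)$ terms of $H^\circ$ are nonzero, so

$$H^\circ\le1+\sum w_u^2+O(m/\ell).$$

By Lemma 5,

$$\langle q,H_T\rangle\le H^\circ+\|q\|\,\|H_T-H^\circ\|\le\sum w_u^2+o(m).$$

It follows from (7) and (10) that $E\|T\bar q-q\|^2\le\rho+o(m/N)$, uniformly on $\mathcal P$.

Projection onto a convex set containing $p$ cannot increase the distance to $p$. Theorem 4 therefore gives

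$$K\,\mathrm{MSSE}(\hat p)\le(1+\ell^{-1})\{\rho+o(m/N)\}+O\Big(\frac m{\ell N}\Big)+O\Big(\frac{\ell^{3d+3}}N\Big)=(1+o(1))\rho .$$

*Step 3: a prior.* The lower bound uses the van Trees method [Gill and Levit (1995); Belitser and Levit (1995)], with a cutoff that keeps the prior inside $\mathcal P$. Let $\mathcal V=\{u\ne0:\tau a_u<1\}$, so that $|\mathcal V|\le Cm$. For $u\in\mathcal V$, put $\bar v_u=w_u/\{N(1-w_u)\}$. By (10),

$$\sum_{\mathcal V}a_u\bar v_u=1,\qquad\sum_{\mathcal V}(N+1/\bar v_u)^{-1}=\rho .$$

Let $u\in\mathcal V$, let $e_j$ be the $j$th unit vector, and let $n$ be an integer with $1\le n\le|u_j|/4$. Then $a_{ne_j}\le a_u/4$, so $\bar v_{ne_j}\ge1/N$. Summing over $n$ gives $\gamma_j\sum_n(4n)^{2r_j}\le N$. Consequently

$$\max_{\mathcal V}|u_j|\le CN^{1/(2r_j+1)},\qquad\max_{\mathcal V}a_u=o(N).\tag{12}$$

Let $\phi_u(x)=\cos(2\pi u\cdot x)+\sin(2\pi u\cdot x)$, and let $x_I$ be the center of cell $I$. The arrays $\phi_u(x_I)$, $u\in\mathcal U$, are orthonormal. They are eigenvectors of $\sum_j\gamma_jA^\circ_{j,r_j}$ with eigenvalues $a_u$. Put

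$$\kappa_u=\prod_j\frac{\sin(\pi u_j/k_j)}{\pi u_j/k_j}\in[(2/\pi)^d,1],\qquad f_\theta=1+\sum_{\mathcal V}\theta_u\kappa_u^{-1}\phi_u ,$$

where $0/0=1$. The function $f_\theta$ integrates to one, and its cell averages are $q_\theta(I)=1+\sum_{\mathcal V}\theta_u\phi_u(x_I)$.

Fix $0<\eta<1/2$. Let the $\theta_u$ be independent centered normal variables with variances

$$v_u=(1-\eta)\min\{\bar v_u,\ 1/(\eta N)\}.$$

Define

$$n_1(\theta)=\sup_x|f_\theta(x)-1|,\qquad n_2(\theta)=\Big(\sum a_u\theta_u^2\Big)^{1/2}.$$

The variable $n_2^2$ has mean at most $1-\eta$. Its variance is at most $2\max a_uv_u$, which tends to zero by (12).

Each $f_\theta(x)$ is normal with variance $O(m/N)=O(N^{-\alpha})$. The expected maximum of $|f_\theta-1|$ over a grid of mesh $N^{-2}$ is therefore $O\{(N^{-\alpha}\log N)^{1/2}\}$. By (12), the gradient of $f_\theta$ is bounded by $CN^{1/3}\sum|\theta_u|$, and $E\sum|\theta_u|=O(N^{1/2})$. Thus $En_1\to0$.

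Choose fixed Lipschitz functions $\psi_1,\psi_2$ with values in $[0,1]$, as follows. The function $\psi_1$ is one on $[0,\eta/2]$ and zero on $[\eta,\infty)$. The function $\psi_2$ is one on $[0,1-\eta/3]$ and zero on $[1-\eta/4,\infty)$. Then $\chi=\psi_1(n_1)\psi_2(n_2)$ is Lipschitz with compact support, and $E\chi^2\to1$. By (12), almost everywhere and uniformly in $u$,

$$|\partial\chi/\partial\theta_u|\le C(1+\sqrt{a_u})=o(\sqrt N).$$

Where $\chi>0$, we have $q_\theta\ge1-\eta$ and $\sum_j\gamma_j\langle q_\theta,A_{j,r_j}q_\theta\rangle\le n_2^2\le1$. Hence $q_\theta/K\in\mathcal P$ there.

*Step 4: the lower bound.* For any estimator $\check p$, let $\check\theta_u=\langle K\check p,\phi_u\rangle$. Let $\dot l_u$ be the score of the sample for $\theta_u$, and put

$$\zeta_u=\chi\dot l_u+2\,\partial\chi/\partial\theta_u-\chi\theta_u/v_u .$$

Expectations are now over both $\theta$ and the sample, and the integrands are zero where $\chi=0$. Integration by parts in $\theta_u$ gives

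$$E\{\chi(\check\theta_u-\theta_u)\zeta_u\}=E\chi^2 .$$

Given $\theta$, the score has mean zero and variance $N\langle\phi_u^2,1/q_\theta\rangle\le N/(1-\eta)$. Also $1/v_u\le(1/\bar v_u+\eta N)/(1-\eta)$. Therefore, uniformly in $u$,

$$E\zeta_u^2\le\frac N{1-\eta}+\{v_u^{-1/2}+o(\sqrt N)\}^2\le(1+o(1))\frac{1+\eta}{1-\eta}\Big(N+\frac1{\bar v_u}\Big).$$

Bessel's inequality and the Cauchy–Schwarz inequality now yield

$$\sup_{\mathcal P}K\,\mathrm{MSSE}(\check p)\ge\sum_{\mathcal V}E\{\chi^2(\check\theta_u-\theta_u)^2\}\ge\sum_{\mathcal V}\frac{(E\chi^2)^2}{E\zeta_u^2}\ge(1-o(1))\frac{1-\eta}{1+\eta}\,\rho .$$

The $o(1)$ term does not depend on $\check p$ or on the $k_j$. Letting $\eta\to0$ completes the proof. □

**PROOF OF (2).** The first inequality is Jensen's. For the second, $k_j^s\Delta_j^sx(I)$ is the average of

$$\partial_j^sf\{y+(t_1+\cdots+t_s)e_j/k_j\}$$

over $y$ in cell $I$ and $t\in[0,1]^s$. For fixed $t$, the shifted cells with $i_j\le k_j-s$ are disjoint subsets of the cube. Apply Jensen's inequality and sum over $I$. □

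**PROOF OF COROLLARY 2.** Put $t=zN^{-\alpha}$ in (4), with $z>0$ fixed. The nonzero terms have $|u_j|\le Ct^{-1/(2r_j)}=o(k_j)$. For these terms, $2k_j\sin(\pi u_j/k_j)\sim2\pi u_j$.

By Dirichlet's integral, the set $\{x\in\mathbb R^d:\sum_j\gamma_j(2\pi x_j)^{2r_j}\le y\}$ has volume $\omega y^\sigma$. Passing from sums to integrals, $N^\alpha$ times the expression in (4) converges to

$$z+\omega z^{-\sigma}\int_0^1(1-\sqrt y)^2\sigma y^{\sigma-1}\,dy=z+\frac{\omega z^{-\sigma}}{(1+\sigma)(1+2\sigma)} .$$

These functions are convex in $\sqrt z$, and the limit has a unique minimizer. So both the minima and the minimizers converge. This proves (6), and it shows that $\tau\asymp N^{-\alpha}$.

The upper bound on $\mathcal P_0$ follows from $\mathcal P_0\subset\mathcal P$. For the lower bound, note that now $\max_{\mathcal V}|u_j|/k_j\to0$. Hence, where $\chi>0$ and $N$ is large,

$$\sum_j\gamma_j\int(\partial_j^{r_j}f_\theta)^2=\sum_{\mathcal V}\frac{\theta_u^2}{\kappa_u^{2}}\sum_j\gamma_j(2\pi u_j)^{2r_j}\le(1+o(1))n_2^2\le1 .$$

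Also $f_\theta\ge1-\eta$ there. Thus the tables used in Step 4 belong to $\mathcal P_0$. □

**PROOF OF COROLLARY 3.** Part (a) follows from Theorem 1 and Corollary 2 with $r_j=4$ and $\gamma_j=L^{-2}$.

In part (b), the case $K\le\exp(\sqrt{\log N})$ is immediate from $K\,\mathrm{MSSE}(\bar p)\le K/N$. Otherwise, fix $z>0$ and put $b=zN^{-1/(d+8)}$. Let $T$ be the candidate for which every $s_j=5$ and every $\lambda_j$ is the largest grid point not exceeding $b^{10}$. Lemma 5 gives $\Lambda_T\le Cb^{-d}$. Since the $A_{j,5}$ commute,

$$\|Tq-q\|^2\le\sum_j\langle q,\min(1,\lambda_jA_{j,5})q\rangle .$$

Fix $j$. Extend $f$ in the variable $x_j$ to the whole line, keeping $f$ and $\partial_j^4f$ square integrable. Let $g(y)$ be the squared $L_2$ norm, over the other variables, of the Fourier transform of $f$ in $x_j$ at frequency $y$. Then $\int y^8g(y)\,dy<\infty$.

Let $f_1$ be the part of $f$ with frequencies $|y|\le1/b$. Split $q$ into the cell averages of $f_1$ and those of $f-f_1$. By (2), the $j$th term above is at most

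$$2\int(f-f_1)^2+2b^{10}\int(\partial_j^5f_1)^2\le Cb^8\int\min(1,b^2y^2)\,y^8g(y)\,dy .$$

This is $o(b^8)$ by dominated convergence. Since $\|q\|^2\le\int f^2$, Theorem 4 and (7) give

$$\limsup_{N\to\infty}\ \sup_{k_1,\dots,k_d}KN^{8/(d+8)}\mathrm{MSSE}(\hat p)\le Cz^{-d},$$

where $C$ does not depend on $z$. Let $z\to\infty$. □

**PROOF OF THEOREM 4.** Write $B=\|q\|\ge1$, $Y_n=\delta_{X_n}-q$ and $\bar Y=\bar q-q$. Put

$$\mathcal L_S=\|S\bar q-q\|^2,\qquad\beta_S=\|Sq-q\|,\qquad Z_S=\langle(S-T)q,\bar Y\rangle,$$

$$U_S=\frac1{N(N-1)}\sum_{n\ne n'}\langle Y_n,SY_{n'}\rangle .$$

Because $S$ preserves constants, $\Lambda_S\ge1$. Expanding (8) gives

$$\mathrm{CV}(S)=\mathcal L_S-B^2-2\langle Sq,\bar Y\rangle-2U_S+\varepsilon\Lambda_S/N .$$

Therefore

$$\mathcal L_{\hat S}+\varepsilon\Lambda_{\hat S}/N\le\mathcal L_T+\varepsilon\Lambda_T/N+2Z_{\hat S}+2U_{\hat S}-2U_T.\tag{13}$$

Set $\eta=\varepsilon/24$.

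The statistic $U_S$ is degenerate. Using $2q(I)q(J)\le q(I)^2+q(J)^2$, we obtain

$$EU_S^2\le\frac2{N(N-1)}\sum_{I,J}q(I)q(J)S(I,J)^2\le\frac{4B^2\Lambda_S}{N^2}.$$

The same bound holds for $U_{S^2}$, since $\Lambda_{S^2}\le\Lambda_S$. The inequality $(|x|-a)_+\le x^2/(4a)$ then gives

$$E(|U_S|-\eta\Lambda_S/N)_++E(|U_{S^2}|-\eta\Lambda_S/N)_+\le\frac{2B^2}{\eta N}.\tag{14}$$

Next let $z=(S-T)q$, $\Lambda=\Lambda_S+\Lambda_T$ and $\beta^2=\beta_S^2+\beta_T^2$. Then $\|z\|^2\le2\beta^2$, and $\|z\|_\infty^2\le2B^2\Lambda$ by (7). Splitting $q$ as $Tq+(q-Tq)$ gives

$$\langle q,z^2\rangle\le\|Tq\|_\infty\|z\|^2+\beta_T\|z\|_\infty\|z\|\le4B\Lambda^{1/2}\beta^2 .$$

Now $Z_S$ is the average of the independent variables $z(X_n)-Ez(X_n)$. Hence

$$EZ_S^4\le\frac{3\langle q,z^2\rangle^2}{N^2}+\frac{4\|z\|_\infty^2\langle q,z^2\rangle}{N^3}\le\frac{48B^2\Lambda\beta^4}{N^2}+\frac{32B^3\Lambda^{3/2}\beta^2}{N^3}.$$

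Apply $(|x|-a)_+\le x^4/a^3$ with $a=\eta(\beta^2+\Lambda/N)$. Since $a^3\ge\eta^3(\beta^4\Lambda/N+\beta^2\Lambda^2/N^2)$,

$$E\{|Z_S|-\eta(\beta^2+\Lambda/N)\}_+\le\frac{80B^3}{\eta^3N}.\tag{15}$$

Let $\Omega$ be the sum, over the family, of the three positive parts in (14) and (15). Then $E\Omega\le82MB^3/(\eta^3N)$. By (7), $\|SY_n\|^2\le4\Lambda_S$, and so $\|S\bar Y\|^2\le4\Lambda_S/N+|U_{S^2}|$. For every $S$ in the family it follows that

$$\beta_S^2\le2\mathcal L_S+2\|S\bar Y\|^2\le2\mathcal L_S+10\Lambda_S/N+2\Omega .$$

Substituting these bounds in (13) gives

$$(1-4\eta)\mathcal L_{\hat S}+(\varepsilon-24\eta)\frac{\Lambda_{\hat S}}N\le\mathcal L_T+2\eta\beta_T^2+(\varepsilon+4\eta)\frac{\Lambda_T}N+10\Omega .$$

The second term on the left is zero. Take expectations, use $\beta_T^2\le E\mathcal L_T$, and divide by $1-4\eta$. □

**PROOF OF LEMMA 5.** Consider one direction first, and drop the index $j$. Thus $A$ and $A^\circ$ are $k\times k$ matrices, and $\mu=\min(k,\lambda^{-1/(2s)})$. Put

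$$R=(\mathrm{Id}+\lambda A)^{-1},\qquad R^\circ=(\mathrm{Id}+\lambda A^\circ)^{-1}.$$

On any window of $n$ consecutive cells,

$$\max x^2\le C\Big\{n^{-1}\sum x^2+n^{2s-1}\sum(\Delta^sx)^2\Big\},\tag{16}$$

where only cells and differences inside the window are used. This is trivial for $n\le s$. For $n>s$, let $P$ be the polynomial of degree less than $s$ that agrees with $x$ on the first $s$ cells. Summing $s$ times gives $|x-P|\le n^{s-1}\sum|\Delta^sx|$. Also $\max P^2\le Cn^{-1}\sum P^2$, by equivalence of norms on polynomials of degree less than $s$; convergence of Riemann sums makes $C$ independent of $n$. These two facts and the Cauchy–Schwarz inequality give (16).

If $\mu<k$, apply (16) with $n=\lfloor k/\mu\rfloor$ to obtain

$$x(i)^2\le C\mu\{\|x\|^2+\lambda\langle x,Ax\rangle\}\qquad\text{for every }i.$$

If $\mu=k$, the same bound is immediate. The best constant in front of the braces is $kR(i,i)$. Hence

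$$kR(i,i)\le C\mu,\qquad\operatorname{tr}R^\circ\le\operatorname{tr}R\le C\mu.\tag{17}$$

At most $s$ cyclic differences wrap around, so $A^\circ-A$ has rank at most $s$. The same is true of $R-R^\circ=\lambda R(A^\circ-A)R^\circ$. Moreover, $0\preceq R-R^\circ\preceq\mathrm{Id}-R^\circ$. In the trace norm, therefore,

$$\|R-R^\circ\|_1\le s\min\{1,\lambda(2k)^{2s}\}\le2s\lambda^{1/(2s)}\mu.\tag{18}$$

Now return to $d$ dimensions. Let $\varphi(x)=\{1-(x_1+\cdots+x_d)^{1/2}\}_+^2$ for $x_j\ge0$, and put $y_j=(1+x_j)^{-1}$. The matrix $S^2$ is $\varphi$ evaluated at the commuting matrices $\lambda_jA_{j,s_j}$. Its cyclic version $(S^\circ)^2$ has constant diagonal $H^\circ/K$. Since $\varphi\le2^d\prod_jy_j$,

$$S^2\preceq2^dR_1\otimes\cdots\otimes R_d,$$

and likewise in the cyclic case. With (17), this proves that $\Lambda_S\le C\mu$ and $H^\circ\le C\mu$.

The function $\varphi/\prod_jy_j$ vanishes when some $y_j\le1/2$, so it extends continuously to $y\in[0,1]^d$. Fix $\eta>0$. By the Weierstrass theorem there is a polynomial $P(y)$, divisible by $\prod_jy_j$, such that $|\varphi-P|\le\eta\prod_jy_j$. By (17), replacing $\varphi$ by $P$ changes each of $S^2$ and $(S^\circ)^2$ by at most $C\eta\mu$ in trace norm.

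Every monomial of $P$ has exponents $n_j\ge1$. Telescoping, and using (17) and (18), we get

$$\Big\|\bigotimes_jR_j^{n_j}-\bigotimes_j(R_j^\circ)^{n_j}\Big\|_1\le\sum_jn_j\|R_j-R_j^\circ\|_1\prod_{i\ne j}\operatorname{tr}R_i\le C\mu\sum_jn_j\lambda_j^{1/(2s_j)} .$$

The polynomial $P$ does not depend on $\lambda$ or on the $k_j$, and $\eta$ is arbitrary. So $\|S^2-(S^\circ)^2\|_1=o(\mu)$, uniformly in the $k_j$.

The sum of the absolute diagonal entries of a matrix is at most its trace norm. Thus $K^{-1}\sum_I|H_S(I)-H^\circ|=o(\mu)$. Since also $|H_S-H^\circ|\le C\mu$, we conclude that $\|H_S-H^\circ\|^2=o(\mu^2)$. □

**PROOF OF THEOREM 6.** Put $b=h/k\asymp N^{-1/(d+8)}$. As $h\to\infty$, both $h^dc_h$ and $V(h)/h^2$ have positive limits, and so $\nu\to1/3$. Monotonicity of $W$ gives $W_h\le C_0W_{2h}$ for a constant $C_0>1$.

Let $\tilde y=K\tilde p(\cdot\mid h)$ and $\tilde z=K\tilde p(\cdot\mid2h)$, and let $y$ and $z$ be their means. In every cell, both $(\tilde y,\tilde z)$ and $(y,z)$ lie in the convex cone $\{0\le y\le C_0z\}$. On this cone, the function $G(y,z)=y^{1+\nu}z^{-\nu}$, with $G(0,0)=0$, has bounded partial derivatives. It is therefore Lipschitz, and

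$$E\|G(\tilde y,\tilde z)-G(y,z)\|^2\le C\,E\{\|\tilde y-y\|^2+\|\tilde z-z\|^2\}\le\frac C{Nb^d}=O(b^8).\tag{19}$$

It remains to study the deterministic error $G(y,z)-q$.

Let $F(x)$ be the average of $f$ over the cube of side $1/k$ centered at $x$. Then $q(I)=F(x_I)$ and $y(I)=\sum_UW_h(U)F(x_I-U/k)$. Taylor's theorem and the symmetry of the weights give, uniformly in $I$,

$$y(I)=q(I)+\frac{V(h)}{2k^2}\nabla^2F(x_I)+O(b^4).$$

The same expansion holds for $z$, with $V(2h)$ in place of $V(h)$. By the choice of $\nu$, it follows that $(1+\nu)y-\nu z=q+O(b^4)$.

Next,

$$G(y,z)-(1+\nu)y+\nu z=z\,\psi(y/z),\qquad\psi(t)=t^{1+\nu}-1-(1+\nu)(t-1).$$

On $[0,C_0]$ we have $\psi(t)\asymp(t-1)^2$, uniformly for $\nu$ near $1/3$. Put $\Phi=(z-y)^2/z$, with $\Phi=0$ where $z=0$. Then

$$c\|\Phi\|-Cb^4\le\|G(y,z)-q\|\le C\|\Phi\|+Cb^4.\tag{20}$$

Write $z(I)=\int f\,dP_I$, where the probability measure $P_I$ spreads mass $W_{2h}(U)$ uniformly over cell $I-U$. The measure $K^{-1}\sum_IP_I$ has density at most one. Let $D(I)=\int\nabla^2f\,dP_I$. Since $D(I)=\nabla^2F(x_I)+O(b^2)$,

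$$z-y=c_Nb^2D+e,\qquad|e|\le Cb^4,\tag{21}$$

where $c_N=\{V(2h)-V(h)\}/(2h^2)$ has a positive limit $c_\infty$.

For (a), consider two kinds of cells. Where $|z-y|\le2|e|$, we have $\Phi\le C_0|z-y|\le Cb^4$. Elsewhere, (21) gives $\Phi\le Cb^4D^2/z$. Since $\nabla^2f=0$ almost everywhere on $\{f=0\}$, two applications of the Cauchy–Schwarz inequality give

$$\frac{D(I)^4}{z(I)^2}\le\int_{\{f>0\}}\frac{(\nabla^2f)^4}{f^2}\,dP_I .$$

Averaging over $I$ yields $\|\Phi\|^2\le Cb^8\{1+\mathcal J(f)\}$. Part (a) now follows from (19) and (20).

For (b), let $f(x)>0$ and let $I(x)$ be the cell containing $x$. By (21),

$$b^{-4}\Phi(I(x))\to c_\infty^2\{\nabla^2f(x)\}^2/f(x).$$

Fatou's lemma gives $\liminf b^{-8}\|\Phi\|^2\ge c_\infty^4\mathcal J(f)=\infty$. By (20), $b^{-4}\|G(y,z)-q\|\to\infty$, while the random error in (19) is $O_p(b^4)$. This proves (b). □
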